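# Optimality of Generalized Regular Sampling by Relabeling the Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deshpande, Sarma and Goyal proved that their *generalized regular arrangements* of sensors minimize the mean-squared error (MSE) of the least-squares estimate of a bivariate trigonometric polynomial in white noise. We give a simpler, self-contained proof. A cyclic relabeling of the sensors shows that the sampled harmonics are orthogonal, and the Cauchy–Schwarz inequality shows that no arrangement of the same size does better. In any dimension, the argument also identifies the integer transforms that make a grid optimal for every choice of nested layer shifts.**

***Index Terms*—Bandlimited fields, character sums, least squares, multidimensional sampling, optimal design, sensor placement.**

## I. Introduction

A sensor network observes a physical field at finitely many places, and the choice of those places determines how much measurement noise reaches the estimate of the field. This letter concerns the best choice when the field is a trigonometric polynomial, the noise is white, and the estimate is obtained by least squares.

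A uniform grid at or above the Nyquist rate is optimal. Deshpande, Sarma and Goyal [1, Theorem 3] showed that a 2-D grid stays optimal when its rows are slid independently, the whole set is translated, and an integer matrix satisfying certain divisibility conditions is applied. Their proof expands a four-index entry of the frame operator as a double sum involving all the shifts. It removes the rigid translation by a separate observation and evaluates what remains in four cases, the last of which splits in two. Optimality then comes from a theorem on unit-norm tight frames [2]. We know of no other proof of the full result.

We prove the same theorem without that expansion and without frame theory. As in [1], the aim is to show that certain sums over the sensors vanish. For each sum, we exhibit a relabeling of the sensors that multiplies every term by one constant different from 1. The sizes of the shifts never enter a calculation, so the argument carries over directly to higher dimensions.

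The tools are classical. Relabeling is the textbook way to show that a nontrivial character of a finite group sums to zero [3], and its use in cubature goes back at least to Sobolev [4]. The lower bound on the MSE is a form of Hotelling's bound for weighing designs [5]. Our observation is that relabeling suffices here even though the sensors need not form a group or a coset.

Among earlier constructions, Sugiyama and Ogawa [6] treat grids and superpositions of translated grids. Lattice arrangements are treated in [7] and [8]. Closest in geometry is the work of Jorgensen and Pedersen [9, Section 2], who shift rows independently to obtain orthogonal exponential bases on product domains. Their orthogonality proof, like ours, rests on a two-way alternative, but that construction involves neither oversampling nor the integer transform. We do not rely on any of these results.

Section II sets up the problem and Section III proves the error bound. The main proof is in Section IV-A, and the rest of Section IV gives by-products.

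## II. Problem Formulation

Let $\mathcal T^m=\mathbb R^m/\mathbb Z^m$; the main theorem has $m=2$. For $\mathbf k\in\mathbb Z^m$, write $\chi_{\mathbf k}(\mathbf x)=e^{j2\pi\mathbf k\cdot\mathbf x}$. The unknown field is

$$f=\frac1{\sqrt D}\sum_{\mathbf k\in K}\theta_{\mathbf k}\chi_{\mathbf k},\qquad K=\{\mathbf k\in\mathbb Z^m:|k_i|\le M_i\text{ for all }i\},$$

where $D=|K|=\prod_i(2M_i+1)$.

An *arrangement* is a list $X=(\mathbf x_1,\dots,\mathbf x_N)$ of points of $\mathcal T^m$. Coincident sensors are counted separately, as they are in the proof in [1]. The readings are

$$\mathbf g=\mathbf V\boldsymbol\theta+\mathbf e,\qquad V_{n,\mathbf k}=\chi_{\mathbf k}(\mathbf x_n)/\sqrt D,$$

where the noise $\mathbf e$ has mean zero and covariance $\sigma^2\mathbf I$, with $\sigma>0$. The least-squares estimate is $\mathbf L\mathbf g$, where $\mathbf L=(\mathbf V^*\mathbf V)^{-1}\mathbf V^*$. Its error is $\mathbf L\mathbf e$, so the MSE per coefficient is

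$$\mathrm{MSE}(X)=\frac{\sigma^2}{D}\|\mathbf L\|_F^2=\frac{\sigma^2}{D}\operatorname{trace}(\mathbf V^*\mathbf V)^{-1},\tag{1}$$

where $\|\cdot\|_F$ is the Frobenius norm. We set $\mathrm{MSE}(X)=\infty$ if $\mathbf V^*\mathbf V$ is singular. An arrangement is *optimal* if it minimizes the MSE among all arrangements of $N$ sensors.

## III. Error Bound Review

The nonzero differences of frequencies in $K$ form the set

$$H=\{\mathbf h\in\mathbb Z^m\setminus\{\mathbf 0\}:|h_i|\le 2M_i\text{ for all }i\}.$$

Put $S(\mathbf h)=\sum_{n=1}^N\chi_{\mathbf h}(\mathbf x_n)$.

*Lemma 1:* Every arrangement of $N$ sensors has $\mathrm{MSE}\ge\sigma^2D/N$. Equality holds if $S(\mathbf h)=0$ for all $\mathbf h\in H$.

*Proof:* The $ND$ entries of $\mathbf V$ have modulus $1/\sqrt D$. If the MSE is finite, the Cauchy–Schwarz inequality therefore gives

$$D^2=(\operatorname{trace}\mathbf L\mathbf V)^2\le\|\mathbf L\|_F^2\,\|\mathbf V\|_F^2=N\|\mathbf L\|_F^2,$$

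and the bound follows from (1). The $(\mathbf k,\mathbf k')$ entry of $\mathbf V^*\mathbf V$ is $S(\mathbf k'-\mathbf k)/D$. If $S$ vanishes on $H$, then $\mathbf V^*\mathbf V=(N/D)\mathbf I$ and (1) gives equality. ■

## IV. Sensor Relabeling and Optimal MSE

### A. Arrangements in 2-D

We first recall the definition from [1]. Take the uniform $N_1\times N_2$ grid, with $N_i\ge2M_i+1$. Slide row $s$ along the $x$-axis by any real amount $\delta_s$, translate the whole set, and apply an integer transform $(x,y)\mapsto(ax+by,\,cx+dy)$. With $\mathbf u=(a,c)$ and $\mathbf v=(b,d)$, the sensors end up at

$$\mathbf x_{r,s}=\mathbf w+\Big(\frac r{N_1}+\delta_s\Big)\mathbf u+\frac s{N_2}\,\mathbf v\pmod{\mathbb Z^2},\tag{2}$$

where $\mathbf w$ is the image of the rigid translation. Since $\mathbf u$ and $\mathbf v$ are integer vectors, we may read $r$ modulo $N_1$ and $s$ modulo $N_2$.

For $\mathbf h=(k,\ell)$, let

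$$p=\mathbf h\cdot\mathbf u=ka+\ell c,\qquad q=\mathbf h\cdot\mathbf v=kb+\ell d.$$

The transform is required to satisfy the following for every $\mathbf h\in H$.

i) If $\ell=0$, then $N_1\nmid p$.

ii) If $k=0$, then $N_1\nmid p$.

iii) If $k\ell\ne0$, then $p$ is not a nonzero multiple of $N_1$, and $p=0$ implies $N_2\nmid q$.

(In [1], the first two conditions are listed only for positive $k$ and $\ell$; signs do not affect divisibility.) The result is a *generalized regular arrangement*. Whichever condition applies to $\mathbf h$, it gives

$$N_1\nmid p,\qquad\text{or}\qquad p=0\ \text{ and }\ N_2\nmid q.\tag{3}$$

This alternative appears in the last of the four cases in [1], and it is all that we use.

The definition has two variants, and neither needs a separate proof. If the integer transform is skipped, then $(p,q)=(k,\ell)$, and (3) holds because $|k|<N_1$ and $|\ell|<N_2$. If the lines slide along the $y$-axis, then $(\mathbf u,N_1)$ and $(\mathbf v,N_2)$ exchange roles throughout.

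*Theorem 2 ([1, Theorem 3]):* Let $N_1\ge2M_1+1$ and $N_2\ge2M_2+1$. Every 2-D generalized regular arrangement of $N=N_1N_2$ sensors is optimal, with $\mathrm{MSE}=\sigma^2D/N$.

*Proof:* Fix $\mathbf h\in H$, and consider two relabelings of the terms of $S(\mathbf h)=\sum_{r,s}\chi_{\mathbf h}(\mathbf x_{r,s})$.

- Replacing $r$ by $r+1$ moves each point by $\mathbf u/N_1$. This multiplies every term by $e^{j2\pi p/N_1}$.
- Replacing $s$ by $s+1$ moves each point by $\mathbf v/N_2$ plus a real multiple of $\mathbf u$. When $p=\mathbf h\cdot\mathbf u=0$, this multiplies every term by $e^{j2\pi q/N_2}$.

By (3), one of the two multiplies every term by the same number $\omega\ne1$. A relabeling leaves the sum unchanged, so $S(\mathbf h)=\omega S(\mathbf h)$ and hence $S(\mathbf h)=0$. Lemma 1 completes the proof. ■

### B. Arrangements in Higher Dimensions

An extension by hierarchical translations is sketched in [1, Section IV-B], with the conditions on the transform left out. We treat the version in which each layer of the grid slides within itself, which is the nested pattern of [9, eq. (2.2)].

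Fix $\mathbf u_1,\dots,\mathbf u_m\in\mathbb Z^m$, a point $\mathbf w$, and positive integers $N_1,\dots,N_m$ with product $N$. Place sensors at

$$\mathbf x_{\mathbf r}=\mathbf w+\sum_{i=1}^m\Big(\frac{r_i}{N_i}+\delta_i(r_{i+1},\dots,r_m)\Big)\mathbf u_i\pmod{\mathbb Z^m},\tag{4}$$

where $r_i$ runs over the residues modulo $N_i$. The *shifts* $\delta_i$ are arbitrary real-valued functions of the indicated residues; in particular, $\delta_m$ is a constant. The analogue of (3) is the following.

(C) For every $\mathbf h\in H$, the integers $p_t=\mathbf h\cdot\mathbf u_t$, $1\le t\le m$, are not all zero, and the first nonzero one, $p_i$, is not a multiple of $N_i$.

*Theorem 3:* If (C) holds, then (4) is optimal for every choice of shifts, with $\mathrm{MSE}=\sigma^2D/N$. If (C) fails, then some choice of shifts makes $\mathbf V^*\mathbf V$ singular.

*Proof:* Assume (C), fix $\mathbf h\in H$, and take $i$ as in (C). Replacing $r_i$ by $r_i+1$ moves each point by $\mathbf u_i/N_i$ plus a real combination of $\mathbf u_1,\dots,\mathbf u_{i-1}$, all of which are orthogonal to $\mathbf h$. Thus $S(\mathbf h)=e^{j2\pi p_i/N_i}S(\mathbf h)$, so $S(\mathbf h)=0$ and Lemma 1 applies.

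Now suppose that (C) fails at $\mathbf h$, and write $\mathbf h=\mathbf k'-\mathbf k$ with $\mathbf k,\mathbf k'\in K$. It suffices to make $\chi_{\mathbf h}$ constant on the sensors, since columns $\mathbf k$ and $\mathbf k'$ of $\mathbf V$ are then proportional. If every $p_t$ is zero, any shifts do this. Otherwise the first nonzero $p_i$ is a multiple of $N_i$. Using representatives $0\le r_t<N_t$, choose

$$\delta_i=-\frac1{p_i}\sum_{t>i}\frac{p_tr_t}{N_t}$$

and set the other shifts to zero. Then $\chi_{\mathbf h}(\mathbf x_{\mathbf r})=\chi_{\mathbf h}(\mathbf w)e^{j2\pi p_ir_i/N_i}=\chi_{\mathbf h}(\mathbf w)$ for every $\mathbf r$. ■

### C. Other Numbers of Sensors

Optimal 2-D arrangements for values of $N$ not reached by superposing Nyquist-rate or denser grids are requested in [1, Section IV-C]. Theorem 3 places no separate Nyquist requirement on each $N_i$, and it covers every $N\ge D$.

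Take $N_1=N$, $N_2=1$, and $\mathbf u_1=(1,\,2M_1+1)$. For $(k,\ell)\in H$, the integer $p_1=k+(2M_1+1)\ell$ is nonzero because $|k|\le2M_1$. Moreover,

$$|p_1|\le2M_1+2M_2(2M_1+1)=D-1<N.$$

Hence (C) holds, and the $N$ points $n\mathbf u_1/N$, $0\le n<N$, form an optimal arrangement. This is an instance of the known reconstruction criterion for rank-1 lattices [7], [8], and we claim no novelty for the construction.

## V. Conclusions

A harmonic whose frequency is a nonzero difference of two model frequencies behaves in one of two ways on a generalized regular arrangement. Either it advances by a fixed nontrivial phase from one sensor to the next along a line, or it is constant along the lines and advances by such a phase from one line to the next. It therefore sums to zero however the lines are slid. Together with one application of the Cauchy–Schwarz inequality, this proves the optimality theorem of [1].
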